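# The Price of a Hard Budget: Tight Bounds for Renting GPUs to Markovian Workloads with Rescaling Overheads

Claude

*Autonomous unpublished manuscript*

## Abstract

Budget-Optimal Allocation (BOA) minimizes the average completion time of elastic training jobs when spending is limited only in the long run. We determine how much is lost when the budget must hold with certainty over finite periods. Our model has Poisson batch arrivals at rate $n$, exponential training epochs and rescaling times, fractional allocations, smooth speedup functions, and a nondegenerate BOA solution. We measure the *loss* as the extra mean number of jobs in the system, minimized over all online policies.

The answer depends on the zeros of explicit rational functions of the workload. If they have no common zero in the closed right half-plane, the loss is $\Theta(n^{1/3})$ in a fixed cluster and $\Theta(n^{1/5})$ under a rolling-window budget. It is $\Theta((n/B^2)^{1/3})$ when $1\le B\le\sqrt n$ unspent dollars can be carried over. If they have a common zero in the open right half-plane, fixed clusters and rolling windows both lose $\Theta(\sqrt n)$. This can happen because job sizes are *too predictable*. In either case, calendar budgets with long enough windows lose only $\Theta(\log n)$.

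## 1 Introduction

A customer who trains models in the cloud chooses how many GPUs to rent and how to divide them among jobs. Li et al. [1] solve this problem under a long-run average budget, exactly when rescaling is free and among fixed-width policies when it is not. Their policy, BOA, starts each job on arrival and ignores the other jobs present.

A long-run average allows any amount of overspending in a given week. Many customers have a weekly limit, an account with limited carry-over, or a fixed reservation. Hard budgets are the first extension left open in [1], and reserved GPUs are part of the second. A fixed cluster is the strictest hard budget, so the problem also includes the question of how much autoscaling is worth against the best fixed-cluster scheduler.

**Why hard budgets are difficult.** Under a hard budget, a job's allocation must depend on the other jobs. Changing the allocation of a running job incurs a rescaling overhead, and queueing a job adds directly to its job completion time (JCT). The only cheap action is to adjust a job's *width*, its number of GPUs, when it is being started anyway. This action has a delayed side effect. A job that starts narrower costs less now, but it is still running at a time when it would otherwise have finished.

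**Existing results leave the loss undetermined.** Without overheads, a fixed cluster is known to lose a vanishing fraction of BOA's performance as the system grows [3]. That result does not give the order of the loss or compare budget rules.

**Our solution: Paced BOA.** Paced BOA keeps BOA's rescaling points and adjusts each starting width slightly, using feedback on spending. It succeeds under tight rules when the delayed side effects can be stabilized, and we call such workloads *regular*. For *resonant* workloads, no policy improves on the square-root order. Table 1 gives the results.

| Budget rule | Regular | Resonant |
|---|---|---|
| Fixed cluster | $\Theta(n^{1/3})$ | $\Theta(n^{1/2})$ |
| Carry-over $B\le c\sqrt n$ | $\Theta\big((n/(1+B)^2)^{1/3}\big)$ | $\Theta(n^{1/2})$ |
| Carry-over $n^{1/2+\varepsilon}\le B\le n/\varepsilon$ | $\Theta(n/B^2)$ | $\Theta(n/B^2)$ |
| Rolling window of fixed length | $\Theta(n^{1/5})$ | $\Theta(n^{1/2})$ |
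| Calendar window of fixed length $W\ge W_0$ | $\Theta(\log n)$ | $\Theta(\log n)$ |

*Table 1: Optimal loss in the model of Section 3. The constants $c$ and $W_0$ depend on the workload. Dividing by the job arrival rate gives the increase in average JCT.*

**Contributions.** In the model of Section 3, which allows many job classes, epochs and GPU types:

- We prove the lower bounds of Table 1 for all online policies, including those that queue, preempt and rescale freely.
- We give matching policies. Except in the $\Theta(n^{1/2})$ cases, they start all but a vanishing fraction of jobs on arrival and rescale those jobs exactly where BOA does.
- We identify resonance as an obstruction to scheduling elastic jobs, give an explicit test for it, and show that both outcomes occur.

## 2 Background

### 2.1 Scheduling Elastic Jobs

The long-run budget problem originates in [2], and [1] treats changing speedup functions, heterogeneous GPUs and rescaling. The closest fixed-cluster result is that of Li, Harchol-Balter and Berg [3]. They allow more general arrivals and sizes than we do, without overheads. They prove mean field optimality of a fixed-width policy that holds back $n^\beta$ cores, with $3/4<\beta<1$. Square-root losses are classical for jobs of rigid width [4].

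### 2.2 Prior Work on Hard Constraints

**Approach 1: Controlling admissions.** Kim and Randhawa [5] obtain a cube-root loss by dynamic pricing in a queue. Balseiro, Ma and Zhang [6] obtain it, up to logarithms, for stock-dependent pricing of reusable resources with smooth rewards. Their result is insensitive to the duration distribution. Here every job must be served and the control changes its duration, so even the exponent depends on that distribution.

**Approach 2: Pacing instantaneous spending.** When each decision is paid for immediately, a buffer of size $B$ gives a loss of about $B^{-2}$ [7], and a finite horizon gives logarithmic regret [8]. Our calendar policy borrows from [8] the idea of spreading a correction over the remaining time. Our setting adds that each decision commits future spending for a random period.

**Approach 3: Linear control.** Right half-plane zeros are known to limit the accuracy of linear regulators [9]. We show that this obstruction applies to every scheduling policy. Our controllers also use the standard ideas of a sliding variable [10] and a gain that grows near a boundary [11].

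## 3 Our Model

**Training jobs.** There is a finite set of *epochs*, partitioned into job classes. The work in each epoch is exponential. On finishing epoch $i$, a job enters epoch $j$ of the same class with probability $P_{ij}$, and otherwise completes. No epoch can be revisited. Job sizes thus have arbitrary acyclic phase-type distributions.

We measure a width $k$ by its price per unit time. The widths available to a class form a disjoint union of finitely many compact intervals of positive numbers, one for each GPU type. Let $k_{\max}$ be the largest. A job running at width $k$ finishes epoch $i$ at rate $\mu_i(k)$, which is its speedup divided by its mean work. Each $\mu_i$ is positive and $C^2$, with $\mu_i'>0$.

**Rescaling.** A job arrives *paused*, holding no GPUs. The scheduler may *start* a paused job at any width $k$. The job then holds $k$ without progress for an exponential time of mean $r_i>0$, which cannot be interrupted, and then runs. A running job may be paused at any time. To change a width, the scheduler pauses the job and starts it again.

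**Arrival process.** Batches arrive as a Poisson process of rate $n$. They are i.i.d., nonempty and of bounded size. A batch contains on average $\lambda_i$ jobs that begin in epoch $i$, and $\lambda=\sum_i\lambda_i$. All primitives are independent, and the system starts empty.

**Cost and performance.** A policy knows the model, observes the past including each job's epoch, and may randomize. Let $N(t)$ be the number of jobs present and $K(t)$ their total width. Write
$$\langle f\rangle=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^Tf(t)\,dt .$$
Following Little's law, we measure average JCT by $\langle N\rangle/(n\lambda)$. The long-run budget is $\langle K\rangle\le nb$. A hard budget requires one of the following almost surely:

- *Carry-over $B$:* $\int_s^tK\le nb(t-s)+B$ for all $s\le t$. With $B=0$ and one GPU type, this is a fixed cluster.
- *Rolling window $W$:* $\int_t^{t+W}K\le nbW$ for all $t\ge0$.
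- *Calendar window $W$:* the same inequality for $t\in\{0,W,2W,\dots\}$.

**The BOA benchmark.** Given a price $p>0$, consider minimizing one job's completion time plus $p$ times its spending. Working backwards through the epochs, define
$$Q_i(k)=\frac{1+pk}{\mu_i(k)}+\sum_jP_{ij}V_j(k),\qquad S_i(k)=r_i(1+pk)+Q_i(k),$$
$$V_i^0=\min_kS_i(k),\qquad V_i(k)=\min\{Q_i(k),V_i^0\}.$$
BOA immediately starts a paused job in epoch $i$ at a minimizer $k_i$ of $S_i$. A job that enters epoch $j$ at width $k$ keeps running if $Q_j(k)<V_j^0$, and is otherwise restarted at $k_j$. We call the period from a start to the next pause or completion a *block*. Let $\mathcal I$ be the set of epochs in which BOA starts blocks at a positive rate.

**Modeling assumptions.** The following is assumed throughout.

**Assumption 3.1.** For some $p>0$, BOA spends at rate exactly $nb$. For every $i\in\mathcal I$, the minimizer $k_i$ is unique and interior, $Q_j(k_i)\ne V_j^0$ for all $j$ reachable from $i$, and $S_i''(k_i)>0$.

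BOA is then optimal among all policies under the long-run budget (Lemma A.1). Let $n\nu$ be its mean number of jobs. The *loss* of a policy is $\langle N\rangle-n\nu$, and $\Delta$ is the infimum of the loss over policies that obey a given rule. Asymptotic statements refer to $n\to\infty$ with the rest of the workload and $b$ fixed.

## 4 Allocation under Hard Budgets

Two structural facts explain the results.

**Lemma 4.1 (Only small adjustments are cheap; informal version of Lemma A.3).** *Starting a block at width $k_i+u$ costs order $u^2$. Every other departure from BOA costs at least a constant times its effect on spending.*

**Lemma 4.2 (Spending is unpredictable; informal version of Lemma B.2).** *Under a policy with loss $D$, spending over the next $s\ll1/D$ time units cannot be predicted to better than order*
$$\rho(s)=\sqrt{ns}\,\min(s,1).$$

Whether this accuracy can be reached depends on how a width adjustment affects later spending.

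**Definition 4.3.** For $i\in\mathcal I$, start one job at time $0$ in epoch $i$ at width $k_i+u$. Keep BOA's rescaling points and later widths. Let $k^u(t)$ be the job's width, which is zero after completion. The *response* of epoch $i$ is
$$G_i(z)=\frac{d}{du}\Big|_{u=0}\mathbb E\int_0^\infty e^{-zt}k^u(t)\,dt .$$
A workload is *regular* if the $G_i$ have no common zero with $\operatorname{Re}z\ge0$. It is *resonant* if they have a common zero with $\operatorname{Re}z>0$.

Each $G_i$ is an explicit rational function (Lemma A.2), so the test reduces to locating polynomial roots.

### 4.1 Fixed Clusters and Carry-Over

**Theorem 4.4.** *Under Assumption 3.1 and the carry-over rule, the following hold uniformly in $B$.*

*(a) For a regular workload and $0\le B\le\sqrt n$, we have $\Delta=\Theta\big((n/(1+B)^2)^{1/3}\big)$.*

*(b) For a resonant workload, there is $c>0$ such that $\Delta=\Theta(\sqrt n)$ for $0\le B\le c\sqrt n$.*

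*(c) For any workload, any fixed $\varepsilon>0$, and $n^{1/2+\varepsilon}\le B\le n/\varepsilon$, we have $\Delta=\Theta(n/B^2)$.*

The same argument covers reservations. Suppose there is one GPU type. The customer reserves $m$ GPUs at unit price and can add on-demand GPUs at a fixed price $c_{\rm od}>1$, subject to $m+c_{\rm od}\langle(K-m)^+\rangle\le nb$.

**Corollary 4.5.** *Under Assumption 3.1, the optimal loss over all $m$ and all policies is $\Theta(n^{1/3})$ for regular workloads and $\Theta(\sqrt n)$ for resonant ones.*

### 4.2 Rolling and Calendar Windows

**Theorem 4.6.** *Suppose Assumption 3.1 holds, and fix $W>0$.*

*(a) Under the rolling rule, $\Delta=\Theta(n^{1/5})$ for regular workloads and $\Delta=\Theta(\sqrt n)$ for resonant ones.*

*(b) Under the calendar rule, $\Delta=\Omega(\log n)$ for every workload. There is a workload-dependent $W_0$ such that $\Delta=\Theta(\log n)$ whenever $W\ge W_0$.*

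**Where the exponents come from.** By Lemma 4.2, a policy with loss $D$ has spending errors of order $\rho(1/D)$. Carry-over must absorb them, which gives $\rho(1/D)\approx1+B$. A rolling window must absorb them by leaving money unspent, which gives $\rho(1/D)\approx D$. A calendar window needs accuracy only at its end, and pays a constant for each halving of the remaining time.

### 4.3 Which Workloads Resonate?

**Proposition 4.7.**

*(a) If BOA starts a block in an epoch that has no successor, the workload is regular. In particular, one arriving class of single-epoch jobs makes the whole workload regular.*

*(b) Fix $0<r<\eta<1$. Let jobs arrive singly and pass through $\ell$ identical epochs, with $\mu(k)=\ell k^\eta$ on $[1/2,2]$, mean overhead $r$, and $b=1+r$. Then Assumption 3.1 holds, and the workload is resonant for all large $\ell$.*

In (b), the speedup function, the mean job size, BOA's width and BOA's average JCT are the same for every $\ell$. Only the variability of job sizes changes. Yet a fixed cluster loses $\Theta(n^{1/3})$ when $\ell=1$ and $\Theta(\sqrt n)$ when $\ell$ is large. When durations are concentrated, jobs narrowed together overrun together, and cancelling that overrun takes a larger correction than the one that caused it. Resonance requires all the responses to vanish at one point, so it mainly concerns clusters dedicated to one kind of job.

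## 5 Conclusion

In our model, the form of a hard budget changes the order of its cost. On regular workloads, small width adjustments at BOA's own rescaling points attain the optimal orders in Table 1. On resonant workloads, no policy avoids a square-root loss under the tight rules, but a long calendar window or a large carry-over removes it.

Two kinds of question remain. Within the model, we have not matched the bounds for short calendar windows, for carry-over outside the stated ranges, or for tight rules when the rightmost common zeros lie on the imaginary axis. Outside it, integer widths, known job sizes, or bursts that grow with $n$ may change the exponents.

## Appendix A: Linearizing an arbitrary policy

Throughout, $n$ is large. Positive constants $c,C$, and those implied by $\lesssim$, do not depend on $n$, $B$ or the policy. For a process $Y$, we write $|Y|(s,t]$ for its total variation on $(s,t]$, and $\langle|dY|\rangle=\limsup_T\mathbb E|Y|(0,T]/T$. A matrix is *stable* if all its eigenvalues have negative real part.

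### A.1 Regret

Give a job in epoch $i$ the value $V_i^0$ when paused, $r_i(1+pk)+V_i(k)$ when rescaling, and $V_i(k)$ when running. Let $\Phi(t)$ be the total value. Let $\mathrm{Reg}(t)$ accumulate the following nonnegative charges:

- rate $1$ for a paused job;
- rate $\mu_i(k)(Q_i(k)-V_i(k))$ for a running job;
- $V_i^0-V_i(k)$ for a pause;
- $\min\{S_i(k)-V_i^0,\ r_i(1+pk)\}$ for a start.

**Lemma A.1.** *If $\langle K\rangle\le nb$ and the loss is at most $D$, then $\mathbb EN(T)=o(T)$, $\langle|d\mathrm{Reg}|\rangle\le D$, and $\langle nb-K\rangle\le D/p$. In particular, the loss is nonnegative.*

*Proof.* In each state, the cost rate $1+pk$ plus the drift of the job's value equals its charge rate. Here $k=0$ for a paused job, and the charge rate while rescaling is zero. Each action changes the value by its charge. BOA incurs no charges, so $\sum_i\lambda_iV_i^0=\nu+pb$. Dynkin's formula gives
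$$\mathbb E\int_0^T(N-n\nu)=\mathbb E\,\mathrm{Reg}(T)+p\,\mathbb E\int_0^T(nb-K)+\Phi(0)-\mathbb E\Phi(T).\tag{1}$$
Since $\mathbb EN(t)\ge\mathbb EN(T)-n\lambda(T-t)$ for $t\le T$, a finite $\langle N\rangle$ forces $\mathbb EN(T)=O(\sqrt T)$. Hence $\mathbb E\Phi(T)=o(T)$. Divide (1) by $T$. ∎

### A.2 The linear system

For $i\in\mathcal I$, a block begun in $i$ has a rescaling *stage* $a_i$, and one running stage for each epoch in which that block can run under BOA. Stage $a$ has a BOA width $k_a$ and a completion rate $\mu_a(k)$, equal to $1/r_i$ for $a=a_i$. Under BOA, let $n\nu_a>0$ be the mean occupancy of stage $a$, and let $n\theta_i$ be the rate of starts in $i$.

Give a job in stage $a$ at width $k_a+u$ the feature vector
$$\phi(a,u)=(\mathbf 1_a,\,u\mathbf 1_a).$$
We call $u$ its *offset*. When the stage completes, the offset is kept if the block continues and is reset to zero if a new block is due. A completed job has feature zero. Let $\phi^+(a,u)$ be the expected next feature. Define the matrix $A$ by the expansion
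$$\mu_a(k_a+u)\big(\phi^+(a,u)-\phi(a,u)\big)=A\phi(a,u)+O(u^2).\tag{2}$$
Define the row vector $\mathbf k$ by $\mathbf k\phi(a,u)=k_a+u$. Let $\Gamma$ have columns $\Gamma_i=(0,\mathbf 1_{a_i})$ for $i\in\mathcal I$, so $\mathbf k\Gamma_i=1$. With $\bar\phi=\sum_a\nu_a\phi(a,0)$, BOA's balance equations and budget read
$$A\bar\phi+\sum_i\lambda_i\phi(a_i,0)=0,\qquad \mathbf k\bar\phi=b.\tag{3}$$
Finally, put $\omega(s)=\mathbf k\int_0^se^{At}dt$.

**Lemma A.2.** *The matrix $A$ is stable, $G_i(z)=\mathbf k(z-A)^{-1}\Gamma_i$ for $\operatorname{Re}z\ge0$, and $G_i(0)>0$.*

*Proof.* Order the stages topologically, placing each count coordinate just before its offset coordinate. Then $A$ is triangular with diagonal entries $-\mu_a(k_a)$.

By (2), the mean feature of the job in Definition 4.3 is $e^{At}\phi(a_i,u)+O(u^2e^{-ct})$. This gives the formula for $G_i$.

For small $u$, $S_i(k_i+u)$ is that job's expected duration plus $p$ times its expected spending. The sum has derivative zero at $u=0$, and the duration has negative derivative. Thus $G_i(0)>0$. ∎

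### A.3 The structural lemma

Fix a small $\delta>0$. Under any policy, classify jobs as follows.

- A job becomes *late at $i$* when it arrives in epoch $i$, or when it is on plan and a stage completion makes a block in $i$ due. A late job may be paused or still running.
- A job that is late at $i$ goes *on plan* when it is started at $k_i+u$ with $|u|\le\delta$. We call this a *good start*.
- A job is *lost*, permanently, if it is paused while on plan, or if it finishes an epoch or receives any other start while late.

Let $N^{\rm off}$ count the late and lost jobs. Define
$$y=\sum_{\text{on plan}}\phi(a,u)+\sum_{\text{late}}\phi(a_i,0)-n\bar\phi .$$
Let $U_i(t)$ be the sum of the offsets of good starts in $i$ up to time $t$. Let $M$ be the compensated sum of the jumps of $y$ caused by arrivals and by stage completions of on-plan jobs, taken before the policy reacts. It is a martingale with bounded jumps, which occur at rate $O(n+N)$.

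**Lemma A.3.** *Suppose $\langle K\rangle\le nb$ and the loss is at most $D\le n$. Then*
$$dy=Ay\,dt+\Gamma\,dU+dM+dZ,\qquad|K-nb-\mathbf ky|\lesssim N^{\rm off},\tag{4}$$
*where $\langle N^{\rm off}\rangle+\langle|dZ|\rangle\lesssim D$. The squared offsets of good starts accumulate at average rate $O(D)$. Moreover,*
$$\langle|dU|\rangle\lesssim\sqrt{nD},\qquad\langle|y|\rangle\lesssim\sqrt n+\sqrt{nD}.$$

*Proof.* For small $\delta$, Assumption 3.1 and compactness give three facts. A late job is charged at rate at least $c$. A good start is charged at least $cu^2$. A pause or start that makes a job lost is charged at least $c$.

Late jobs finish epochs at a bounded rate. Lemma A.1 therefore bounds by $O(D)$ the mean number of late jobs, the rate of squared offsets, and the rate at which jobs are lost. Apply Dynkin's formula to each lost job from the moment it is lost. Its expected further time in the system is at most its bounded value plus its expected further charges. Hence $\langle N^{\rm off}\rangle\lesssim D$.

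Summing (2) over on-plan jobs and using (3) gives (4). The process $Z$ has three parts: a bounded drift for each late job, a drift $O(u^2)$ for each on-plan job, and a bounded jump whenever a job is lost. Blocks have bounded expected duration, so each part has mean variation $O(D)$.

A job has at most one good start per epoch, so Cauchy–Schwarz bounds $\langle|dU|\rangle$. The bound on $y$ follows from variation of constants in (4), using stability of $A$ and the second moment of the martingale term. ∎

## Appendix B: Lower bounds

We may restrict attention to policies with loss at most $\sqrt n$.

### B.1 Forecasting lemmas

Fix $t$ and a bounded, exponentially decaying weight $\psi:[0,\infty)\to\mathbb C$. For any $\zeta$ known at time $t$, put
$$\mathrm{Err}=\int_0^\infty\psi(s)\,(K(t+s)-nb)\,ds-\zeta,$$
$$w(s)=\int_s^\infty\psi(s')\,\mathbf ke^{A(s'-s)}ds',\qquad\mathcal M=\int_{(0,\infty)}w(s)\,dM(t+s).$$
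Let $[\mathcal M]$ be the sum of the squared moduli of the jumps of this integral.

**Lemma B.1.** *For every $x>0$,*
$$x\,\mathbb P([\mathcal M]\ge x^2)\lesssim\mathbb E\Big[|\mathrm{Err}|+\int|w\Gamma|\,|dU|+\int|w|\,|dZ|+\int|\psi|\,N^{\rm off}\Big],$$
*where the processes are evaluated at $t+s$ and integrated over $s>0$.*

*Proof.* By (4),
$$\int_0^\infty\psi(s)\,\mathbf ky(t+s)\,ds=w(0)y(t)+\mathcal M+\int w\,(\Gamma\,dU+dZ).$$
The right side of the lemma therefore bounds $c\,\mathbb E|\mathcal M+\zeta'|$ for some $\zeta'$ known at time $t$. Since $\mathcal M$ has conditional mean zero, $\mathbb E|\mathcal M|\le2\,\mathbb E|\mathcal M+\zeta'|$.

Burkholder's weak-type inequality [12] states that the square function $S$ of a real martingale $(f_m)$ satisfies $x\,\mathbb P(S>x)\le3\sup_m\mathbb E|f_m|$. Apply it to real and imaginary parts along refining partitions of time. ∎

**Lemma B.2.** *For $\psi=\mathbf 1_{[0,s]}$ with $s\ge n^{-2/3}$,*
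$$\rho(s)\lesssim\mathbb E\Big[|\mathrm{Err}|+\min(s,1)\,|U|(t,t+s]+|Z|(t,t+s]+\int_t^{t+s}N^{\rm off}\Big].\tag{5}$$
*There is also a constant $c_0\in(0,1]$ with the following property. If the loss is at most $D\in(0,\sqrt n]$ and $s=c_0/D$, then for any choice of forecasts $\zeta$,*
$$\rho(c_0/D)\lesssim1+\langle|\mathrm{Err}|\rangle.\tag{6}$$

*Proof.* Here $w(s')=\omega(s-s')$ for $s'\le s$, so $|w|\lesssim\min(s,1)$. The quantity $\omega(s-s')\phi(a_i,0)$ is the expected spending of a new BOA job in its first $s-s'$ time units. Each batch arriving in $(t,t+s/2]$ therefore makes $\mathcal M$ jump by at least $c\min(s,1)$. With probability at least $1/2$, there are at least $ns/4$ such batches. Lemma B.1 gives (5).

Now average (5) over $t$ and apply Lemma A.3. The $U$ term is $O(\sqrt{sD}\,\rho(s))$, which the left side absorbs for small $c_0$. The last two terms are $O(sD)=O(1)$. ∎

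### B.2 Carry-over and rolling windows

Under carry-over, $x=\int_t^{t+s}(K-nb)$ is at most $B$, so $|x|\le2B-x$. By Lemma A.1,
$$\Big\langle\Big|\int_t^{t+s}(K-nb)\Big|\Big\rangle\le2B+sD/p.\tag{7}$$
Taking $\zeta=0$ in (6) yields $\rho(c_0/D)\lesssim1+B$, that is,
$$D\gtrsim\min\Big\{\Big(\frac n{(1+B)^2}\Big)^{1/3},\ \frac n{(1+B)^2}\Big\}.$$
This proves the lower bounds in Theorem 4.4(a) and (c).

Under the rolling rule, $J(t)=\int_{t-W}^t(K-nb)$ is nonpositive, so $\langle|J|\rangle\le WD/p$. Increase $D$ to a constant if necessary, so that $s=c_0/D\le\min(1,W)$. Choose $\zeta$ so that $\mathrm{Err}=J(t+s)$. Then (6) gives $\sqrt n\,D^{-3/2}\lesssim D$, or $D\gtrsim n^{1/5}$.

### B.3 Calendar windows

Suppose the loss is at most $D$, where $1\le D\le\log n$. Let $\bar{\mathbb E}$ denote expectation averaged over windows $2,\dots,m_0$, with $m_0$ large. Let $t_e$ be the end of the window. By Lemmas A.1 and A.3, the following have $\bar{\mathbb E}$-mean $O(D)$ per window: the unspent budget, the variation of $Z$, the integral of $N^{\rm off}$, and the sum of squared offsets.

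Let $n^{-1/4}\le s\le s_*=\min(1,W)/2$. Apply (5) at $t=t_e-s$, with $-\mathrm{Err}$ equal to the window's unspent budget. Since $\rho(s)\ge n^{1/8}\gg D$, we get
$$\bar{\mathbb E}\,|U|(t_e-s,t_e]\gtrsim\sqrt{ns}.\tag{8}$$

The mean number of good starts in this interval is $O(ns)$. To see this, fix $t'\in[t_e-2s,t_e-s]$. The number is at most $N^{\rm off}(t')$ plus the number of times a job becomes late in $(t',t_e]$. Averaged over $t'$, the first term is $O(D/s)=O(ns)$. The second has intensity $O(n+N)$. Also $\bar{\mathbb E}N\lesssim n$ at every position in the window, because $N$ is at most its value at any time of the preceding window plus subsequent arrivals.

For each good start in the last $s_*$ time units, let $\hat s$ be the larger of $n^{-1/4}$ and the time remaining. A dyadic sum gives $\bar{\mathbb E}\sum1/\hat s\lesssim n\log n$. Multiply (8) by $s^{-3/2}$, integrate, and apply Cauchy–Schwarz:
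$$\sqrt n\log n\lesssim\bar{\mathbb E}\sum\frac{|u|}{\sqrt{\hat s}}\lesssim\sqrt{D\,n\log n}.$$
Thus $D\gtrsim\log n$.

### B.4 Resonant workloads

Let $z$ be a common zero with $\operatorname{Re}z>0$, and take $\psi(s)=e^{-zs}$. Then $w(s)=e^{-zs}w_0$, where $w_0=\mathbf k(z-A)^{-1}$. By Lemma A.2, $w_0\Gamma=0$, so the $U$ term in Lemma B.1 vanishes.

We next show that $\mathcal M$ is still of order $\sqrt n$. Some stage transition of BOA, possibly a departure, changes $w_0\phi(a,0)$. Otherwise, since every job eventually departs, $w_0\phi(a,0)=0$ and $w_0A\phi(a,0)=0$ for all $a$. This would contradict $w_0(z-A)\phi(a,0)=k_a>0$.

Fix such a transition, out of a stage $a$. For small $\delta$, each occurrence by an on-plan job in $(t,t+1]$ adds at least $c$ to $[\mathcal M]$. Its intensity is at least $c(n\nu_a-|y|-N^{\rm off})$. Lemma A.3 gives $\langle|y|+N^{\rm off}\rangle\lesssim n^{3/4}$. The number of occurrences differs from its compensator by $O(\sqrt n)$ in time-averaged mean. Hence $[\mathcal M]\ge cn$ with time-averaged probability $1-o(1)$, and Lemma B.1 gives
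$$\sqrt n\lesssim\langle|\mathrm{Err}|\rangle+D.\tag{9}$$

Under carry-over, take $\zeta=0$. Integration by parts and (7) give $\langle|\mathrm{Err}|\rangle\lesssim B+D$. So $D\gtrsim\sqrt n$ when $B\le c\sqrt n$.

Under the rolling rule,
$$\int_0^\infty e^{-zs}J(t+s)\,ds=\frac{1-e^{-zW}}z\int_0^\infty e^{-zs}(K(t+s)-nb)\,ds+\zeta'',$$
with $\zeta''$ known at time $t$. The coefficient is nonzero, so a suitable $\zeta$ gives $\langle|\mathrm{Err}|\rangle\lesssim D$. Again $D\gtrsim\sqrt n$.

### B.5 Proof of Corollary 4.5

The reservation constraint implies $\langle K\rangle\le nb$. It also implies that the expected time average of $nb-K$ is asymptotically at least that of $(c_{\rm od}-1)(K-m)^++(m-K)^+$. By Lemma A.1, $\langle|K-m|\rangle\lesssim D$. Apply (6) and (9) with $\mathrm{Err}=\int\psi\,(K-m)$ to obtain the lower bounds. For the upper bounds, take $m=nb$ and use Theorem 4.4 with $B=0$. ∎

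## Appendix C: Upper bounds

### C.1 Paced BOA

The policy runs in cycles and uses one *side server*. This server runs the jobs handed to it one at a time to completion, spending at a rate $K_s\le k_{\max}$. Put $L=n^7$.

**Active phase.** A cycle begins by filling a *pool* with simulated jobs of offset zero, so that $y(0)=O(1)$ unless stated otherwise. Simulated jobs hold no real GPUs, but we count them as though they did. From here on, $y$ refers to the pool, and the counted spending rate is
$$\hat K=nb+\mathbf ky+K_s\ge K.$$
Arrivals join the pool and follow BOA, except that a block started in $i$ at time $t$ has offset $v_i(t-)/(n\theta_i)$. The feedback $v$ depends on the budget rule. The phase ends at a stopping time $T_*\le L$.

Suppose $|y|\le n^{3/4}$ and all offsets so far are at most $u_*\le\delta$ in magnitude. Starts in $i$ then have intensity $n\theta_i+O(|y|+nu_*)$, so (2) and (3) give
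$$dy=(Ay+\Gamma v+f)\,dt+dM,\qquad|f|\lesssim nu_*^2+|y|u_*.\tag{10}$$
Here $M$ also includes the compensated offset jumps. Its jumps are bounded and occur at rate $O(n)$. We call any such compensated jump process *standard noise*.

**Shutdown.** At $T_*$, discard the simulated jobs and pause each real pool job as soon as this is allowed. New arrivals wait. Once all these jobs are paused, wait a further constant time, and under the calendar rule continue to a window boundary. Then hand all waiting jobs to the side server and begin a new cycle.

Running stages account for a constant fraction of BOA's spending, so spending during shutdown is at most $(1-c)nb$. The constant wait can therefore be chosen to restore any carry-over allowance $B=O(n)$.

**Lemma C.1.** *Let $D\gtrsim1/n$. Suppose that in every cycle, conditional on the past and whatever the side server does, $|y|\le n^{3/4}$ and offsets are $o(1)$ up to $T_*$, and*
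$$\mathbb P(T_*=L)\ge\tfrac12,\qquad\mathbb E\int_0^{T_*}\frac{|v|^2}n\lesssim DL,\qquad\mathbb E\int_0^{T_*}(nb-\hat K)\lesssim DL.\tag{11}$$
*Then the loss is $O(D)$, and a vanishing fraction of jobs is handed to the side server.*

*Proof.* A shutdown lasts $O(\log n)$ in $L^2$. The jobs it affects wait a total of $O(n\log^2n)$ in expectation during it. The service time $Y_m$ handed over in cycle $m$ has conditional second moment at most $n^3$.

Let $\Lambda(t)$ be the side server's remaining work, and $\Lambda_m$ its value when cycle $m$ begins. We have
$$\Lambda_{m+1}\le\Lambda_m-n^2\,\mathbf 1\{T_*=L,\ \Lambda_m\ge n^2\}+Y_m.$$
So the conditional mean of $\Lambda_{m+1}^2-\Lambda_m^2$ is at most $-n^2\Lambda_m/2+Cn^4$. Sum over the cycles begun by time $T$, whose expected number is at most $2T/L+O(1)$. This shows that $\Lambda_m$ averages $O(n^2)$.

Since $\int\Lambda\le\sum_m(\Lambda_mY_m+Y_m^2)$, we obtain $\langle\Lambda\rangle\lesssim n^4/L=n^{-3}$. Each side job has expected remaining service time at least $c$. The mean number of side jobs and $\langle K_s\rangle$ are therefore $O(n^{-3})$.

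Now apply (1) to the pool over an active phase. Its initial value is $O(n)$. Its only charges are $O(u^2)$ per start, and they total $O(\mathbb E\int|v|^2/n)$ in expectation. By (11), summing over cycles gives loss $O(D)$. Finally, only $O(n\log n)$ jobs per cycle are handed over in expectation. ∎

### C.2 Two drift estimates

Fix $0<\gamma\le1/20$. The hypotheses of the next two lemmas need only hold before $T_*\le L$.

**Lemma C.2.** *Let $d\xi=(A'\xi+O(\sqrt n))\,dt+dM'$, with $A'$ stable, $M'$ standard noise, and $|\xi(0)|\lesssim\sqrt n$. Then $\mathbb E\int_0^{T_*}|\xi|^2\lesssim nL$. With probability $1-o(1)$, $\sup_{t\le T_*}|\xi|<n^{1/2+\gamma}/2$.*

*Proof.* Choose a positive definite $\Sigma$ with $A'^{\top}\Sigma+\Sigma A'=-\mathrm{Id}$. For a fixed integer $q\ge1$, Taylor expansion shows that $h=(1+\xi^\top\Sigma\xi/n)^q$ has drift at most $C-ch$. Taking $q=1$ gives the first claim. Optional stopping bounds the probability of reaching the threshold by $O(Ln^{-2q\gamma})$. Take $q$ large. ∎

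**Lemma C.3.** *Let $n^{1/3}\lesssim R\lesssim n$ and $H=(1-X^2/R^2)^{-1}$. Suppose $|X(0)|\le R/2$, $H<n^\gamma$ before $T_*$, and*
$$dX=\Big(-\kappa\frac{nXH}{R^2}+O(n/R)\Big)dt+dM',$$
*where $M'$ is standard noise and the implied constants do not depend on $\kappa$. For a large enough constant $\kappa$,*
$$\mathbb E\int_0^{T_*}H^2\lesssim L,\qquad\mathbb P(H(T_*)\ge n^\gamma)=o(1).$$

*Proof.* Before $T_*$ we have $R-|X|\ge R/(2n^\gamma)\to\infty$, so a jump changes $H$ by a factor $1+o(1)$. As a function of $X$, $H^q$ has derivative $2qXH^{q+1}/R^2$ and second derivative at most $C_qH^{q+2}/R^2$. Its drift is therefore at most
$$\frac n{R^2}H^{q+2}\big(C_q-2q\kappa(1-1/H)\big)\le\frac n{R^2}\big(C_q'-H^{q+2}\big)$$
for large $\kappa$. Integrating gives the first claim, and also $\mathbb EH(T_*)^q\lesssim nL$. Choose $q>9/\gamma$ and apply Markov's inequality. ∎

In Sections C.3 and C.4, $T_*$ is the first time at which $H\ge n^\gamma$, $|y|\ge n^{1/2+\gamma}$, or $t=L$. Both feedbacks will satisfy $|v|\lesssim n^{1+\gamma}/R$ before $T_*$. By (10),
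$$|f|\lesssim\frac{n^{1+2\gamma}}{R^2}+\frac{n^{1/2+2\gamma}}R=o\big(\min\{\sqrt n,\ n/R\}\big).\tag{12}$$
Fix one epoch of $\mathcal I$ and label it $0$. Let $\mathbf 1_0$ be the corresponding coordinate vector.

### C.3 Large carry-over

Let $n^{1/2+\varepsilon}\le B\le n/\varepsilon$. Put $R=B/4$ and $\gamma=\min(\varepsilon/2,1/20)$, and define
$$I(t)=\int_0^t(\hat K-nb),\qquad X=I-\mathbf kA^{-1}y,\qquad v=-\frac{\kappa nXH}{R^2G_0(0)}\mathbf 1_0.$$
By (10), the drift of $X$ is $-\kappa nXH/R^2+K_s+O(|f|)$. Lemma C.3 applies because $K_s\lesssim n/R$. Since $|v|\lesssim\sqrt n$, Lemma C.2 applies to $y$. Hence $T_*=L$ with probability $1-o(1)$.

Before $T_*$ we have $|I|\le R+Cn^{1/2+\gamma}\le B/2$, so the rule holds. Also $|v|^2/n\lesssim nH^2/R^2$. Thus (11) holds with $D=n/B^2$, which completes the proof of Theorem 4.4(c).

### C.4 Regular workloads

**Lemma C.4.** *For a regular workload, there is a real matrix $F$ such that $A_F=A+\Gamma F$ is stable and $\mathbf kA_F=-\mathbf k$.*

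*Proof.* Let $\Pi=\mathrm{Id}-\Gamma_0\mathbf k$ and $\bar A=\Pi A-\Gamma_0\mathbf k$. Every matrix $\bar A+\Pi\Gamma F'$ has the form $A+\Gamma F$. It also satisfies the required identity, because $\mathbf k\Pi=0$.

By the Hautus test [13], some such matrix is stable unless a nonzero row vector $w$ satisfies $w\bar A=zw$ and $w\Pi\Gamma=0$ with $\operatorname{Re}z\ge0$. Suppose $w$ satisfies these equations, and put $\alpha=w\Gamma_0$, so that $w=w\Pi+\alpha\mathbf k$. The first equation becomes
$$w\Pi=-\alpha(1+z)\,\mathbf k(z-A)^{-1}.$$
The second then gives $\alpha G_i(z)=0$ for every $i$. Regularity forces $\alpha=0$, and hence $w=0$. ∎

Let $1\le B\le\sqrt n$ and $\gamma=1/20$. Put
$$\tau=(B^2/n)^{1/3},\qquad R=\frac B{4\tau}=\frac{\sqrt{n\tau}}4.$$
We allow a spending margin $\sigma$ with $0\le\sigma\lesssim1/\tau$, and note that $1/\tau\lesssim R$. Define
$$x=\mathbf ky+\sigma,\qquad I(t)=\int_0^t(\hat K-nb+\sigma),\qquad X=x+I/\tau,$$
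$$v=Fy+\Big(\mathbf ky-\frac x\tau-\frac{\kappa nXH}{R^2}\Big)\mathbf 1_0.$$
Initialize the pool with $x(0)=O(1)$ and $|y(0)|\lesssim1+\sigma$.

**Spending.** We have $I'=X-I/\tau+K_s$ and $|X|<R$. Therefore, before $T_*$,
$$|I|\le\tau(R+k_{\max})\le B/2,\qquad|x|\le3R.\tag{13}$$
So spending over any interval of length $s$ is at most $(nb-\sigma)s+B$. Since $R/\tau=n/(16R)$, we also have $|v|\lesssim|y|+nH/R$, which justifies (12).

**Stability.** The identity $\mathbf kA_F=-\mathbf k$ gives
$$dX=\big(-\kappa nXH/R^2+K_s/\tau+\mathbf kf\big)dt+\mathbf k\,dM,$$
so Lemma C.3 applies. For $\xi=\Pi y$, the identity $\Pi\Gamma_0=0$ gives
$$d\xi=\big(A_F\xi+(A_F+\mathrm{Id})\Gamma_0\mathbf ky+\Pi f\big)dt+\Pi\,dM.$$
By (13), $|\mathbf ky|\lesssim R\lesssim\sqrt n$, so Lemma C.2 applies to $\xi$. Since $y=\xi+\Gamma_0\mathbf ky$, we get $\mathbb P(T_*=L)=1-o(1)$.

**Loss.** The two lemmas give $\mathbb E\int|v|^2/n\lesssim L(1+n/R^2)\lesssim L/\tau$. Also $\int(nb-\hat K)\le\sigma L+B$. By Lemma C.1, the loss is $O(1/\tau)$.

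Three choices of parameters finish the regular cases.

- For carry-over $1\le B\le\sqrt n$, take $\sigma=0$.
- For carry-over less than $1$, run the construction with $B=1$ and $\sigma=4R=n^{1/3}$. By (13), $\hat K-nb=x+K_s-\sigma\le0$. This completes Theorem 4.4(a).
- For a rolling window, take $B=n^{1/5}$ and $\sigma=B/W$. Then $1/\tau=n^{1/5}$, and each window costs at most $(nb-\sigma)W+B=nbW$.

### C.5 Calendar windows

Let $s$ be the time remaining in the current window, and let $\bar s=\max(s,n^{-1/3})$. The function $g(s)=\omega(s)\Gamma_0$ satisfies $g(s)=s+O(s^2)$ near zero, and $g(\infty)=G_0(0)>0$. So there are constants $0<s_0\le1\le s_1$ such that $g(s)\ge c\min(s,1)$ outside $(s_0,s_1)$.

Take $W\ge s_1$ and let $\mathcal S=[n^{-1/3},s_0]\cup[s_1,W]$. Within each window, define
$$I=\log n+\int_{\text{start}}^t(\hat K-nb),\qquad X=I+\omega(s)y,\qquad v=-\frac{2X}{s\,g(s)}\mathbf 1_0\quad\text{for }s\in\mathcal S,$$
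with $v=0$ for $s\notin\mathcal S$. Thus $X$ forecasts the final overspending, plus a margin. Since $\omega(s)A=\mathbf ke^{As}-\mathbf k$,
$$dX=\Big(-\frac{2X}s\mathbf 1\{s\in\mathcal S\}+K_s+\omega(s)f\Big)dt+\omega(s)\,dM.\tag{14}$$
Between remaining times $s'\ge s$, the feedback damps $X$ by the factor
$$\Psi(s',s)=\exp\Big(-\int_{\mathcal S\cap[s,s']}\frac{2\,dt}t\Big)\le C(\bar s/\bar s')^2,$$
where $C$ does not depend on $W$.

**Noise.** Integrating from the start of the window, let
$$\mathcal M_1=\int\Psi(s',s)\,\omega(s')\,dM,\qquad\mathcal M_2=\int e^{A(t-t')}dM(t').$$
Put $\chi=C_0\sqrt{\log n}$. Let $T_*$ be the first time at which $t=L$ or one of the following holds:
$$|\mathcal M_1|>\chi\rho(\bar s),\qquad|\mathcal M_2|>\chi\sqrt n,\qquad|y|>n^{0.6},\qquad|v|>n^{0.7}.$$
Before $T_*$, (10) gives $|f|\lesssim n^{0.4}$.

With $M$ stopped at $T_*$, the integral $\mathcal M_1$ has predictable quadratic variation $O(\rho(\bar s)^2)$. Its jumps are $O(\min(\bar s,1))=O(n^{-1/3}\rho(\bar s))$. On each dyadic range of $\bar s$, it is a bounded deterministic multiple of a martingale with these bounds. Similarly, $\mathcal M_2$ is a bounded matrix multiple of a martingale with bounded jumps and predictable quadratic variation $O(n)$.

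A martingale with predictable quadratic variation at most $V$ and jumps at most $j$ ever exceeds $x$ in modulus with probability at most $2\exp(-x^2/(2V+2jx))$ [14]. Take $C_0$ large, depending on $W$. A union bound shows that the first two conditions trigger before time $L$ with probability $o(1)$.

**Stability.** We show by induction that, before $T_*$, every window begins with $|y|\le C_1\chi\sqrt n$. Solve (14). The initial condition contributes at most
$$CC_1(\bar s/W)^2\chi\sqrt n\le CC_1W^{-1/2}\chi\rho(\bar s).$$
The terms $K_s$ and $f$ contribute $O(\bar s+\bar s^2n^{0.4}\log n)=o(\rho(\bar s))$. If $W$ is large in terms of $C_1$, it follows that
$$|X|\le3\chi\rho(\bar s),\qquad|v|\le C\chi\sqrt{n/\bar s}.\tag{15}$$
Since $s^{-1/2}$ is locally integrable, (10) now gives
$$|y|\le\big(CC_1e^{-c(W-s)}+C'\big)\chi\sqrt n.$$
In these three displays, $c$, $C$ and $C'$ are independent of $W$, $C_0$ and $C_1$. Choose $C_1=2C'$, and then $W_0$ large. For $W\ge W_0$ the induction closes, and the last two stopping conditions cannot trigger first.

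**Spending.** At the end of a window, $|I|=|X|\le3\chi\le\log n$, because $\rho(n^{-1/3})=1$. Counted spending therefore lies between $nbW-2\log n$ and $nbW$.

If shutdown begins with time $s$ remaining, then (15) and $\rho(\bar s)\le1+s\sqrt n$ give $I\le3\chi+o(n)s$. Shutdown underspends by $cns$ over the rest of the window, so that window also obeys the rule.

**Loss.** Using the second moment of $\mathcal M_1$ in the solution of (14) gives
$$\mathbb E\big[X^2\,\mathbf 1\{t<T_*\}\big]\lesssim\rho(\bar s)^2+\bar s^4n\chi^2.$$
Hence $\mathbb E\int|v|^2/n\lesssim\int_{\mathcal S}(1/s+\chi^2)\,ds\lesssim\log n$ per window. Lemma C.1 with $D=\log n$ completes Theorem 4.6(b).

### C.6 A square-root bound for every workload

It remains to achieve loss $O(\sqrt n)$ with $K\le nb$ at all times, which satisfies every rule. This policy does not use cycles.

Give every block the offset $u=-\kappa/\sqrt n$. Let $n\nu_a'$ be the mean stage occupancies that these widths would produce with unlimited GPUs. Let $N_a$ be the actual occupancy, and put $x_a=N_a-n\nu_a'$. A job about to enter a stage with $x_a\ge\sqrt n$ is instead paused and sent to a queue with $m=\lceil C_2\sqrt n\rceil$ side servers. Thus $x_a\le\sqrt n+1$ always.

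Total spending is at most
$$nb+nu\sum_i\theta_iG_i(0)+O(nu^2)+C\sqrt n+mk_{\max}.$$
By Lemma A.2, this is at most $nb$ when $\kappa$ is large in terms of $C_2$. Also $\sum_aN_a\le n\nu+O(\sqrt n)$.

To count the side jobs, let $t_{\max}$ bound a job's expected remaining service time. Let $Y$ be their total expected remaining service time divided by $t_{\max}$. Put
$$h=Y+n^{-1/2}\sum_a(x_a^+)^2.$$
Diverting a job adds at most $1$ to $Y$, whereas admitting it would have added at least $2$ to the second term. We may therefore bound the drift of $h$ as though every job were admitted.

The inflow to a stage exceeds its nominal rate by at most $O(\sqrt n)$. The outflow is at least nominal when $x_a>0$. The second term thus contributes drift at most $C\sqrt n$, with $C$ independent of $C_2$ and $\kappa$ for large $n$.

Once $h$ exceeds a suitable multiple of $\sqrt n$, we have $Y\ge m$. All side servers are then busy, and they contribute drift $-m/t_{\max}$. For large $C_2$, the total drift is then at most $-\sqrt n$. Jumps are bounded and occur at rate $O(n)$, so $h^2$ has drift at most $-2\sqrt n\,h+O(n)$ everywhere. Hence $\langle h\rangle\lesssim\sqrt n$.

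The number of side jobs is $O(Y)$, so the loss is $O(\sqrt n)$. This completes Theorems 4.4(b) and 4.6(a). ∎

## Appendix D: Proof of Proposition 4.7

Consider a final block made of an overhead of mean $r$ and $\ell$ epochs of rate $\mu(k)$. Its discounted spending is $k(1-\mathcal L)/z$, where
$$\mathcal L=(1+rz)^{-1}(1+z/\mu(k))^{-\ell}.$$
Differentiating in $k$, with $\eta=k\mu'/\mu$, gives
$$zG(z)=1-\mathcal L\cdot\Big(1+\frac{\ell\eta z}{\mu+z}\Big).\tag{16}$$

**(a)** Take $\ell=1$ and choose the time unit so that $\mu=1$. Then
$$G(z)=\frac{rz^2+(1+2r)z+(1+r-\eta)}{(1+rz)(1+z)^2}.$$
Since $G(0)>0$, all coefficients of the numerator are positive. Both its roots therefore have negative real part, and the workload is regular.

**(b)** Put $p=\eta/(1+r-\eta)$ and $S(k)=(1+pk)(r+k^{-\eta})$. As a function of $\log k$, $S$ has positive second derivative, and $S'(1)=0$.

A block at width $k$ that covers a fraction $x$ of the epochs costs $(1+pk)(r+xk^{-\eta})\ge xS(1)$. Equality holds only when $x=k=1$. So the unique optimal plan is one block at width $1$, which spends $1+r$ per job. With a fraction $x$ remaining, continuing at width $1$ costs $x(1+p)<xS(1)$, strictly less than any restart. Assumption 3.1 follows.

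Here $\mu(1)=\ell$. As $\ell\to\infty$, the right side of (16) converges locally uniformly on $\operatorname{Re}z>0$ to
$$1-e^{-z}\,\frac{1+\eta z}{1+rz}.$$
The entire function $(1+rz)e^z-(1+\eta z)$ has order one and is not a polynomial times an exponential. By Hadamard's factorization theorem, it has infinitely many zeros. Along them $|z|\to\infty$, so $e^{\operatorname{Re}z}\to\eta/r>1$. The limit function therefore has a zero with $\operatorname{Re}z>0$. By Hurwitz's theorem, so does $G$ for all large $\ell$. Since $G$ is the only response, the workload is resonant. ∎
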